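# Weight-Independent Bounds and Optimal Sample Complexity for Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density estimation with sum-product networks by replacing their Gaussian leaves with rational functions. The replacement has small relative error for every linear combination of the leaves, however much cancellation it contains. From this we show that networks of size $s$ with $p$ free parameters can be learned within total variation distance $\varepsilon$, properly and agnostically, from $O(p\log s/\varepsilon^2)$ samples. The graph may be any directed acyclic graph, weights may be negative or tied, and no bound on weights, means or covariances is assumed. Earlier near-linear bounds for Gaussian leaves required a tree with non-negative weights. We also prove matching worst-case lower bounds. In particular, the sample complexity of the class of all networks of size $s$ is $\Theta(s\log s/\varepsilon^2)$.

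## 1 Introduction

Many applications of density estimation need exact marginals and conditionals as well as a good fit. Sum-product networks, also called probabilistic circuits, were designed for this purpose [1, 2]. They include mixture models, hidden Markov models and tensor trains. They are compact because a subnetwork can be used by many parents. Negative weights and squaring can make them exponentially more compact still [3, 4].

Their statistical theory covers much less than this. Aden-Ali and Ashtiani [5] proved that $\widetilde O(p/\varepsilon^2)$ samples suffice for *tree-structured* networks with $p$ parameters and non-negative weights. This leaves open whether the number of parameters also governs general networks. We answer this question.

- We prove the bound $O(p\log s/\varepsilon^2)$ for arbitrary graphs of size $s$, with arbitrary real weights and Gaussian or categorical leaves (Theorem 11). With an extra $\log\log(1/\varepsilon)$ term we also cover sums of squares of networks, and non-negative networks whose leaves have overlapping scopes.

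- The main tool is an approximation theorem for the linear span of $k$ Gaussians in $\mathbb R^d$ (Theorem 9). The degree it requires is polynomial in $k$ and $d$, and depends neither on the coefficients nor on the Gaussians. For ordinary Gaussian mixtures it gives the sample bound $O(kd^2\log(2kd)/\varepsilon^2)$, with no logarithm of $1/\varepsilon$.

- We show that our main bound, including its logarithm, is optimal in the worst case (Theorem 12).

## 2 Related Work

Ashtiani et al. [6] used sample compression to show that mixtures of $k$ Gaussians in $\mathbb R^d$ have sample complexity $\widetilde\Theta(kd^2/\varepsilon^2)$. The closest work to ours, [5], extends compression to tree-structured networks. Compression encodes a leaf by samples drawn from it, and such samples do not exist once weights are negative. Converting a general graph to a tree does not give a near-linear bound either, since the known conversions have quasi-polynomial size [7]. Leland and Choi [8] recently studied statistical guarantees for learning the parameters of probabilistic circuits. We know of no earlier near-linear bound for unrestricted Gaussian leaves with shared subnetworks or with negative weights.

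Our estimator is the minimum distance estimator of Yatracos [9, 10], whose cost is the VC dimension of a class of comparison sets. If all leaves are categorical, Warren's theorem [11, 12] bounds this dimension directly, and we do not regard the upper bound in that case as new. For Gaussian leaves, the method of Karpinski and Macintyre [13] gives polynomial bounds, of order $k^4d^4$ for mixtures. Chan et al. [14] combined piecewise polynomial approximation with VC theory in one dimension, and we follow this general plan.

Coefficient-free inequalities for sums of exponentials go back to Turán; see Nazarov [15]. We need quadratic exponents. For these we use the Wronskian factorization of differential operators [16], following the use of Wronskians for counting zeros in [17], together with the Bargmann transform [18]. Liu and Moitra [19] applied differential operators to generating functions in order to isolate the components of a mixture of a constant number of Gaussians.

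## 3 The problem setup: Learning problems considered

Let $\varepsilon,\delta\in(0,1/2)$. A class $\mathcal F$ of densities is *learnable with factor $\kappa$ from $m$ samples* if there is an estimator $\hat f$ with values in $\mathcal F$ and the following property. For every distribution $P$, given $m$ independent samples from $P$, with probability at least $1-\delta$,

$$\mathrm{TV}(\hat f,P)\le \kappa\inf_{f\in\mathcal F}\mathrm{TV}(f,P)+\varepsilon .$$

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 Base quantities and Notation

#### 3.1.1 Networks

Each variable $X_1,\dots,X_n$ takes values in a finite set or in some $\mathbb R^{d_j}$. Integrals and norms $\|\cdot\|_q$ refer to the product of counting and Lebesgue measures. A network is a directed acyclic graph in which each node computes a function of a nonempty set of variables, its *scope*.

- A *leaf* depends on one variable. It is a real table if the variable is finite. Otherwise it is a Gaussian density with any mean and any positive definite covariance.
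- A *sum node* computes a real linear combination of children that all have the same scope.
- A *product node* multiplies children with pairwise disjoint scopes.

Output nodes have all variables in their scope. An *architecture* $\mathcal G$ fixes the graph, the node types and the scopes. It may also *tie* some weights, or some leaves of the same type, by requiring them to be equal.

Let $p$ be the number of free real parameters, where a Gaussian on $\mathbb R^d$ has $d(d+3)/2$. The *size* $s$ is the total number of nodes, edges and leaf parameters, counted without regard to ties. Thus $p,n,d_j\le s$.

We consider three classes of probability densities:

- $\mathcal F(\mathcal G)$ consists of the densities computed at the output node.
- $\mathcal F^{\rm sq}(\mathcal G)$ consists of the densities $\sum_i f_i^2$, where the $f_i$ are computed at several output nodes.
- $\mathcal F^{+}(\mathcal G)$ consists of the densities computed with non-negative weights and tables. Here a Gaussian leaf may have any set of continuous variables as its scope, so that leaf scopes can overlap.

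Our upper bounds hold, with the same proofs, for every nonempty subclass of these classes.

#### 3.1.2 Comparison sets

**Known Result 1 (Sign patterns [11]; [12, Theorem 8.3]).** Let $Q_1,\dots,Q_m$ be polynomials of degree at most $\Delta\ge1$ in $N\le m$ real variables. Then $(\mathbf 1[Q_i(\theta)>0])_{i\le m}$ takes at most $2(2em\Delta/N)^N$ values.

Consider a class of sets $\{x:Q(x,\theta)>0\}$, $\theta\in\mathbb R^N$, where each $Q(x,\cdot)$ is a polynomial of degree at most $\Delta$. By Known Result 1, a union of $T$ such classes has VC dimension $O(N\log(2\Delta)+\log T)$.

**Known Result 2 (Uniform convergence [10]).** Let $\mathcal A$ be a countable class of sets of VC dimension at most $\nu$, and let $P_m$ be the empirical distribution. With probability at least $1-\delta$,

$$\sup_{A\in\mathcal A}|P_m(A)-P(A)|=O\Big(\sqrt{(\nu+\log(1/\delta))/m}\Big).$$

The next lemma is the argument of Yatracos with approximate comparison sets.

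**Lemma 3 (Minimum distance estimation).** Let $\mathcal A$ have VC dimension at most $\nu$, and let $\eta\in[0,1]$. Suppose that for all $f,f'\in\mathcal F$ some $A\in\mathcal A$ satisfies

$$\mathrm{TV}(f,f')\le(1+\eta)\int_A(f-f')+\varepsilon/2 .$$

Then $\mathcal F$ is learnable with factor $3+2\eta$ from $O((\nu+\log(1/\delta))/\varepsilon^2)$ samples.

*Proof.* Pass to a countable $L^1$-dense subset of $\mathcal F$, and keep one set $A$ for each ordered pair of its elements. Let $\|\cdot\|_{\mathcal A}$ be the supremum of the absolute mass of these sets. Choose $\hat f$ to minimize $\|f-P_m\|_{\mathcal A}$ up to $\varepsilon/12$. By Known Result 2 we may assume $\|P-P_m\|_{\mathcal A}\le\varepsilon/12$. For every $f$ in the dense subset,

$$\|\hat f-f\|_{\mathcal A}\le 2\|f-P_m\|_{\mathcal A}+\varepsilon/12\le 2\,\mathrm{TV}(f,P)+\varepsilon/4 .$$

The hypothesis and the triangle inequality give $\mathrm{TV}(\hat f,P)\le(3+2\eta)\mathrm{TV}(f,P)+\varepsilon$. ∎

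We obtain comparison sets from approximations $h$ of $f-f'$. Wherever the signs of $h$ and $f-f'$ disagree, we have $|f-f'|\le|f-f'-h|$. Therefore

$$\int_{\{h>0\}}(f-f')\ \ge\ \mathrm{TV}(f,f')-\|f-f'-h\|_1 .\tag{1}$$

## 4 Analysis of Networks with Non-negative Weights

We start with non-negative weights. This case introduces the rational leaves and already removes the restriction to trees. It also shows what is missing for the main result in Section 5.

**Lemma 4 (A rational Gaussian).** For an integer $J\ge1$ and $y\in\mathbb R^d$, let

$$\psi_J(y)=\Big(\sum_{j=0}^{192J^2}\frac{(|y|^2/2)^j}{j!}\Big)^{-1}.$$

Then $0\le\psi_J(y)-e^{-|y|^2/2}\le2^{-J}(1+|y|)^{-J}$.

The proof is given in Appendix A.1.

**Definition 5 (Rational leaves).** Let $[\cdot]_{\le D}$ denote the Taylor polynomial of total degree $D$ at $y=0$. The family $\mathcal H_{d,D}$ consists of the functions

$$h(x)=c\,\big[\exp(u\cdot y+y\cdot Uy)\big]_{\le D}\;\psi_{D+d+1}(y),\qquad y=Wx+v,$$

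where $c\in\mathbb R$, $u,v\in\mathbb R^d$, $U,W\in\mathbb R^{d\times d}$, and $W$ is invertible.

**Lemma 6 (VC dimension with rational leaves).** Let $h,h'$ range over the outputs of networks with architecture $\mathcal G$ in which each $d$-dimensional Gaussian leaf is replaced by a member of $\mathcal H_{d,D}$, respecting ties. The sets $\{h>h'\}$ have VC dimension $O(p\log(s+D))$. The same holds for sums of squares of outputs. If $h$ and $h'$ may have any architectures of size at most $s$, the bound is $O(s\log(s+D))$.

*Proof.* A rational leaf has at most $5d^2$ parameters, so there are $O(p)$ parameters in total. For fixed $x$, a rational leaf is a ratio of polynomials of degree $O((D+d)^2)$ in its parameters, with positive denominator. The value of a table is itself a parameter.

Different children of a product node have disjoint scopes, and hence no common descendant. An output is therefore multilinear in the individual edge weights and leaf values. Multiply $h-h'$ by the squared product of all leaf denominators of both networks. This preserves the sign and gives a polynomial of degree $O(s(s+D)^2)$ in the parameters, also for sums of squares. Ties do not increase the total degree. Now apply Known Result 1. For the last claim, there are $2^{O(s\log s)}$ pairs of architectures. ∎

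**Lemma 7 (Propagation of errors under non-negative weights).** In a network with non-negative weights and leaves, replace each leaf $g$ by a function $h$ with $\|h-g\|_1\le\eta\|g\|_1$. Let $f_v$ and $h_v$ be the old and new functions at a node $v$ with $n_v$ variables in its scope. Then

$$\|h_v-f_v\|_1\le\big((1+\eta)^{n_v}-1\big)\|f_v\|_1 .$$

*Proof.* We use induction from the leaves. At a sum node, apply the triangle inequality and the conservation of mass, $\|f_v\|_1=\sum_u w_{vu}\|f_u\|_1$. At a product node, expand $\prod_u(f_u+(h_u-f_u))$. The $L^1$ norm is multiplicative over disjoint scopes, so the relative error is at most $\prod_u(1+\eta)^{n_u}-1$. ∎

**Theorem 8 (Sample complexity for non-negative weights).** The class $\mathcal F^+(\mathcal G)$ is learnable with factor $3$ from

$$O\Big(\frac{p\log(s+\log(1/\varepsilon))+\log(1/\delta)}{\varepsilon^2}\Big)\tag{2}$$

samples.

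*Proof.* Let $D=\lceil\log_2(8s/\varepsilon)\rceil$. Write each Gaussian leaf as $ce^{-|y|^2/2}$ with $y=Wx+v$, and replace it by $c\psi_{D+d+1}(y)$. The integral $\int(1+|y|)^{-d-1}dy$ equals the volume of the unit ball, which is at most $(2\pi)^{d/2}$. By Lemma 4, the relative $L^1$ error of each leaf is at most $2^{-D}$.

By Lemma 7, every density in the class changes by at most $2n2^{-D}\le\varepsilon/4$ in $L^1$. Combine (1) with Lemmas 3 and 6. ∎

**Discussion:** Lemma 7 depends on the conservation of mass. With signed weights it only bounds the error relative to the network with all weights replaced by their absolute values. That network can have arbitrarily large mass when the original output has mass one. Approximating the leaves separately to a fixed accuracy therefore gives no guarantee.

The same issue causes the extra dependence on $\varepsilon$ in (2). The function that matters in (1) is $f-f'$, which is a signed network even if $f$ and $f'$ are not.

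## 5 Analysis of Cancellation and Sample Complexity for Signed Weights

We now choose the rational leaves jointly, so that their errors cancel whenever the Gaussians do.

**Theorem 9 (Weight-independent approximation of Gaussian spans).** There is an absolute constant $c_0$ with the following property. For any distinct Gaussian densities $g_1,\dots,g_k$ on $\mathbb R^d$ and any integer $D\ge0$, there are $h_1,\dots,h_k\in\mathcal H_{d,D}$ such that

$$\Big\|\sum_i w_i(g_i-h_i)\Big\|_q\le 2^{(2kd)^{c_0}-D}\,\Big\|\sum_i w_ig_i\Big\|_q$$

for all $w\in\mathbb R^k$ and $q\in\{1,2\}$.

The proof is given in Appendices A.2 and A.3. It groups nearly equal Gaussians into clusters. Within a cluster, cancellation is unbounded, but one linear truncation operator approximates the whole span. Between clusters, cancellation is at most $\exp(\mathrm{poly}(k,d))$.

**Lemma 10 (Propagation of errors under signed weights).** Let $q\in\{1,2\}$, and consider a network with real weights in which each leaf depends on one variable. For each variable, replace its leaves $g_\ell$ by functions $h_\ell$ such that

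$$\Big\|\sum_\ell w_\ell(g_\ell-h_\ell)\Big\|_q\le\eta\,\Big\|\sum_\ell w_\ell g_\ell\Big\|_q\quad\text{for all }w.$$

Then each output $f$ and its replacement $h$ satisfy $\|h-f\|_q\le((1+\eta)^n-1)\|f\|_q$.

*Proof.* Let $f^{(j)}$ be the output after the leaves of $X_1,\dots,X_j$ have been replaced. If $X_j$ is in the scope of a sum node, it is in the scope of every child. If it is in the scope of a product node, it is in the scope of exactly one child. By induction, the output is linear in the leaves of $X_j$:

$$f^{(j-1)}(x)=\sum_\ell w_\ell(x_{-j})\,g_\ell(x_j),\qquad f^{(j)}(x)=\sum_\ell w_\ell(x_{-j})\,h_\ell(x_j).$$

The coefficients are the same in both sums and depend only on the other variables $x_{-j}$. Apply the hypothesis for each $x_{-j}$ and integrate its $q$-th power. This gives $\|f^{(j)}-f^{(j-1)}\|_q\le\eta\|f^{(j-1)}\|_q$, and hence $\|f^{(j)}\|_q\le(1+\eta)^j\|f\|_q$. Sum over $j$. ∎

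**Theorem 11 (Sample complexity for arbitrary weights).**

(a) The class $\mathcal F(\mathcal G)$ is learnable with factor $3+1/s$ from

$$O\Big(\frac{p\log s+\log(1/\delta)}{\varepsilon^2}\Big)$$

samples.

(b) The same holds, with $s$ in place of $p$, for the union of the classes $\mathcal F(\mathcal G)$ over all architectures of size at most $s$ on the given variables.

(c) The class $\mathcal F^{\rm sq}(\mathcal G)$ is learnable with factor $3$ from the number of samples in (2).

*Proof.* (a), (b). Let $f,f'$ be in the class. Joining their networks under a sum node with weights $1$ and $-1$ gives a network for $f-f'$.

For each dimension $d$, apply Theorem 9 to the list of all distinct $d$-dimensional Gaussians in this network. The list has at most $2s$ members. Equal leaves receive equal replacements, so ties are respected. Tables are left unchanged. A degree $D=s^{O(1)}$ that depends only on $s$ gives $\eta\le1/(16s^2)$ in Lemma 10. The replacements $h,h'$ of $f,f'$ therefore satisfy

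$$\|(f-f')-(h-h')\|_1\le\frac{\|f-f'\|_1}{8s}=\frac{\mathrm{TV}(f,f')}{4s}.$$

By (1),

$$\mathrm{TV}(f,f')\le\Big(1+\frac1{2s}\Big)\int_{\{h>h'\}}(f-f').$$

Lemmas 3 and 6 now give both claims.

(c) Apply Theorem 9 and Lemma 10 with $q=2$ to one network at a time. With $D=s^{O(1)}+O(\log(1/\varepsilon))$ we get $\|f_i-h_i\|_2\le(\varepsilon/12)\|f_i\|_2$ for every output. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_if_i^2-\sum_ih_i^2\Big\|_1\le\sum_i\|f_i-h_i\|_2\|f_i+h_i\|_2\le\frac\varepsilon4\sum_i\|f_i\|_2^2=\frac\varepsilon4 .$$

Conclude as in Theorem 8. ∎

**Comparison to the bounds for Gaussian mixtures:** A mixture of $k$ Gaussians in $\mathbb R^d$ is a network with one variable and one sum node. For constant $\delta$, Theorem 11 gives $O(kd^2\log(2kd)/\varepsilon^2)$ samples. The upper bound of [6] has a factor polylogarithmic in $kd/\varepsilon$ and requires non-negative mixing weights.

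**Sample complexity for hidden Markov models:** A homogeneous model with $k$ states, Gaussian emissions in $\mathbb R^d$ and length $n$ is a network with $p=O(k^2+kd^2)$ and $s=O(np)$. For constant $\delta$, it can be learned from $O((k^2+kd^2)\log(2nkd)/\varepsilon^2)$ independent sequences. No rank, separation or mixing condition is needed.

## 6 Lower bounds on the sample complexity

The logarithm in Theorem 11 cannot be removed in general, even when $P$ belongs to the class.

**Theorem 12 (Matching lower bounds).** Let $\varepsilon\le1/8$ and $\delta=1/3$. The following hold for binary variables, and also for real variables with Gaussian leaves.

(a) For every sufficiently large $s$ there is an $n$ such that learning all non-negative networks of size at most $s$ on $n$ variables requires $\Omega(s\log s/\varepsilon^2)$ samples.

(b) For every sufficiently large $p$ and every $s\ge p^2$, there is one architecture $\mathcal G$ with at most $p$ free parameters and size at most $s$ such that learning $\mathcal F(\mathcal G)$ requires $\Omega(p\log s/\varepsilon^2)$ samples.

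The proof is given in Appendix A.4. By Theorems 11(b) and 12(a), networks of size $s$ have worst-case sample complexity $\Theta(s\log s/\varepsilon^2)$, whether or not negative weights are allowed.

## 7 Conclusion

We have determined the worst-case sample complexity of sum-product networks with Gaussian and categorical leaves up to a constant factor. It remains linear in the number of free parameters, up to one logarithm of the size, under shared subnetworks, tied parameters and unbounded cancellation.

The results have limitations. They concern samples, and the estimator is not computationally efficient. Gaussian leaves with partially overlapping scopes are covered only for non-negative weights. For that class and for sums of squares, a $\log\log(1/\varepsilon)$ term remains. We also do not know whether the factor $\log s$ is needed for a fixed architecture without ties.

## A Technical Appendices

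### A.1 Proof of Lemma 4

Put $u=|y|^2/2$, $N=16J^2$ and $L=12N$. The error is

$$\psi_J(y)-e^{-u}=\psi_J(y)\,e^{-u}\sum_{j>L}\frac{u^j}{j!}\ \le\ \psi_J(y)\min\{1,u^L/L!\},$$

and it is non-negative.

If $|y|\le8J$, then $u\le2N$, and the error is at most $(eu/L)^L\le2^{-N}$. If $|y|>8J$, the error is at most

$$N!/u^N\le(N/u)^N=2^{-N}(8J/|y|)^{2N}.$$

In both cases, $(1+|y|)^J$ times the error is at most $(16J)^J2^{-16J^2}\le2^{-J}$. ∎

### A.2 Two inequalities for sums of quadratic exponentials

On $\mathbb C^d$, the product $z\cdot z'=\sum_jz_jz'_j$ is bilinear and $|z|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm. For an entire function $F$, write $M_F(R)=\max_{|z|\le R}|F(z)|$. In this section

$$F(z)=\sum_{i=1}^kw_i\exp(a_i\cdot z+z\cdot B_iz),$$

with $a_i\in\mathbb R^d$ and $B_i$ real and symmetric. For $S\subseteq[k]$, let $F_S$ be the partial sum over $S$.

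**Lemma 13 (Growth).** If $|a_i|\le a$ and $\|B_i\|\le b$ for all $i$, then for $R\ge1$,

$$M_F(R)\le\exp\big(800k^6(R+aR+bR^2)\big)\,M_F(1).$$

**Lemma 14 (Separation).** Let $a\ge1$ and $0<\gamma\le1$. Suppose that $|a_i|\le a$ and $\|B_i\|\le1$ for all $i$, and that

$$\max\{|a_i-a_j|,\|B_i-B_j\|\}\ge\gamma\quad\text{for all } i\in S,\ j\notin S .$$

Then $M_{F_S}(1)\le\exp\big(a\,(2kd/\gamma)^{O(1)}\big)\,M_F(1)$.

**Operators used in both proofs.** On a complex line, $F$ has the form

$$\varphi(t)=\sum_ic_ie^{Q_i(t)},\qquad Q_i(t)=\alpha_it+\beta_it^2 .$$

We merge terms with equal $Q_i$. The remaining functions $e^{Q_i}$, at most $k$ in number, are linearly independent.

For an index set $I$, the Wronskian of $(e^{Q_i})_{i\in I}$ equals $P_I\exp(\sum_{i\in I}Q_i)$, where $P_I$ is a nonzero polynomial and $P_\emptyset=1$. The $l$-th derivative of $e^{Q_i}$ is $e^{Q_i}$ times a polynomial of degree at most $l$. Hence $\deg P_I\le k^2/2$.

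Let $L_I$ be the unique monic differential operator of order $|I|$ with meromorphic coefficients that annihilates $e^{Q_i}$ for all $i\in I$. It is given by a quotient of Wronskians, so $L_Ie^{Q_j}=\pm(P_{I\cup j}/P_I)e^{Q_j}$ for $j\notin I$. By uniqueness,

$$L_{I\cup j}=\Big(\frac{d}{dt}-\lambda_{I,j}\Big)L_I,\qquad\lambda_{I,j}=Q_j'+\frac{P_{I\cup j}'}{P_{I\cup j}}-\frac{P_I'}{P_I}.\tag{3}$$

At distance at least $\sigma$ from the zeros of $P_I$ and $P_{I\cup j}$,

$$|\lambda_{I,j}-Q_j'|\le k^2/\sigma .\tag{4}$$

This bound uses only the degrees of the two polynomials. Their coefficients may be arbitrarily small.

Suppose that $I$ is built from $\emptyset$ by adding one index at a time, and that $t_0$ has distance at least $2\sigma$ from the zeros of all the polynomials along this chain. Let $H\ge1$ be an upper bound for all $|Q_j'|+2k^2/\sigma$ on the disc $|t-t_0|\le\sigma$. Then

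$$|L_I\varphi(t_0)|\le H^k\max_{|t-t_0|\le\sigma}|\varphi(t)| .\tag{5}$$

To see this, apply the factors in (3) one at a time, and shrink the radius by $\sigma/k$ at each step. By Cauchy's estimate and (4), each step multiplies the maximum by at most $H$.

**Proof of Lemma 13.** Restrict $F$ to a line $t\mapsto t\omega$ with $\omega\in\mathbb C^d$ and $|\omega|=1$. Then $|\alpha_i|\le a$ and $|\beta_i|\le b$. Let $k'\le k$ be the number of terms after merging, and let $I_l=\{1,\dots,l\}$. The set $Z$ of zeros of all the $P_{I_l}$ has at most $k^3$ points.

Put $\sigma=1/(20k^3)$. Choose $y\in[-\frac12,\frac12]$ and $R'\in[R,2R]$ such that the line $\operatorname{Im}t=y$ and the circle $|t|=R'$ both have distance at least $2\sigma$ from $Z$. This is possible because in each case the excluded values have measure at most $4\sigma k^3=1/5$.

Let $H=a+4bR+40k^5$ and $\Phi_l=L_{I_l}\varphi$. Then $\Phi_0=\varphi$ and $\Phi_{k'}=0$, and (3) gives

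$$\Phi_l'=\Phi_{l+1}+\lambda_{I_l,l+1}\Phi_l\qquad(0\le l<k').$$

By (4), the vector $\Phi=(\Phi_l)_{l<k'}$ satisfies $\|\Phi'\|_\infty\le2H\|\Phi\|_\infty$ on the circle and on the part of the line inside it. At $t_0=\mathrm iy$, (5) gives $\|\Phi(t_0)\|_\infty\le H^kM_F(1)$.

Every point of the circle is joined to $t_0$ by a path of length at most $9R$ along the line and the circle. Grönwall's inequality and the maximum principle give

$$\max_{|t|\le R}|\varphi(t)|\le e^{18RH}H^kM_F(1)\le e^{19kRH}M_F(1).$$

Finally, $19kRH\le800k^6(R+aR+bR^2)$. Take the supremum over $\omega$. ∎

**Proof of Lemma 14.** We may assume that $S$ and its complement $S^c$ are nonempty. Call $(i,j)\in S\times S^c$ a *cross pair*. There are at most $k^2/4$ of them. For a cross pair, write $\Delta a=a_i-a_j$, and similarly for the other parameters.

*Choice of a direction.* Let $\zeta$ be a standard Gaussian vector in $\mathbb R^d$, and let $\theta=1/(4k^4)$. For each cross pair,

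$$\Pr\big(|\Delta a\cdot\zeta|<\theta|\Delta a|\big)\le\theta,\qquad\Pr\big(|\zeta\cdot\Delta B\zeta|<\theta\|\Delta B\|\big)\le2\sqrt\theta .$$

For the second bound, diagonalize $\Delta B$ and condition on all coordinates except one whose eigenvalue has the largest modulus. A set $\{x\in\mathbb R:|x^2+c|<\theta\}$ has length at most $2\sqrt{2\theta}$.

These events have total probability at most $3/8$, and $\Pr(|\zeta|^2>2d)\le1/2$. Hence there is a real unit vector $\omega$ such that, for all cross pairs,

$$|\Delta a\cdot\omega|\ge\tau|\Delta a|,\qquad|\omega\cdot\Delta B\omega|\ge\tau\|\Delta B\|,\qquad\text{where }\tau=\frac1{8k^4d}.$$

Fix $z\in\mathbb C^d$ with $|z|\le1$. Put $\varphi(t)=F(z+t\omega)$ and $\varphi_S(t)=F_S(z+t\omega)$. The exponents have coefficients

$$\alpha_i=a_i\cdot\omega+2z\cdot B_i\omega,\qquad\beta_i=\omega\cdot B_i\omega,$$

so $|\alpha_i|\le a+2$ and $|\beta_i|\le1$.

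If $\|\Delta B\|\ge\tau\gamma/4$, then $|\Delta\beta|\ge\tau^2\gamma/4$. Otherwise $|\Delta a|\ge\gamma$, and then $|\Delta\alpha|\ge\tau\gamma/2$. So every cross pair satisfies

$$\max\{|\Delta\alpha|,|\Delta\beta|\}\ge\gamma':=\tau^2\gamma/4 .$$

In particular, terms are merged only within $S$ or within $S^c$.

*Choice of a circle.* Order $S$ and $S^c$. Call $I$ *admissible* if it is the union of an initial segment of $S$ and an initial segment of $S^c$. There are at most $k^2$ admissible sets. Let $Z$ consist of the zeros of $P_I$ for admissible $I$, together with the zeros of $Q_i'-Q_j'$ for cross pairs. Then $|Z|\le k^4$.

Put $\sigma=20k^6/\gamma'$ and $R=5k^4\sigma$. Since $4\sigma|Z|<R$, some circle $|t|=R'$ with $R'\in[R,2R]$ has distance at least $2\sigma$ from $Z$. On this circle, consider $Q_i'-Q_j'=\Delta\alpha+2t\Delta\beta$ for a cross pair.

- If $|\Delta\beta|\ge\gamma'/(8R)$, its modulus is at least $4\sigma|\Delta\beta|\ge\gamma'/(10k^4)$, because its zero lies in $Z$.
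- Otherwise $|\Delta\alpha|\ge\gamma'$, and its modulus is at least $\gamma'-4R|\Delta\beta|\ge\gamma'/2$.

*Elimination.* Let $I$ be admissible and contain neither all of $S$ nor all of $S^c$. Let $i$ and $j$ be the next indices of $S$ and of $S^c$. By (4) at distance $2\sigma$, on the circle we have

$$|\lambda_{I,i}-\lambda_{I,j}|\ge\frac{\gamma'}{10k^4}-\frac{k^2}\sigma=\frac{\gamma'}{20k^4}.$$

Subtracting two instances of (3) gives

$$L_I\varphi_S=\frac{L_{I\cup i}\varphi_S-L_{I\cup j}\varphi_S}{\lambda_{I,j}-\lambda_{I,i}}.$$

Start from $I=\emptyset$ and apply this identity repeatedly. After at most $k$ steps, each branch reaches a set $I$ that contains $S$ or $S^c$. In the first case $L_I\varphi_S=0$. In the second case $L_I\varphi_S=L_I\varphi$, and (5) applies with $H=a+3+6R$. Hence, on the circle,

$$|\varphi_S(t)|\le(40k^4/\gamma')^k\,(a+3+6R)^k\,M_F(4R).$$

The function $\varphi_S$ is entire, so the same bound holds for $\varphi_S(0)=F_S(z)$. Finally, bound $M_F(4R)$ by Lemma 13. Both $R$ and $1/\gamma'$ are polynomial in $k$, $d$ and $1/\gamma$, and they do not depend on $a$. The total exponent is therefore at most $a(2kd/\gamma)^{O(1)}$. ∎

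### A.3 Proof of Theorem 9

Throughout, $K$ denotes a quantity $(2kd)^{O(1)}$ that may increase from line to line. It never depends on the Gaussians, on their coefficients, on $D$, or on the radius $A$ used below.

An invertible affine change of coordinates multiplies all $L^q$ norms by the same factor. Inequalities between such norms can therefore be proved in any affine coordinates.

**Step 1: Clusters.** Let $g_i$ have mean $\mu_i$ and covariance $\Sigma_i$, and write $|v|_i=|\Sigma_i^{-1/2}v|$. Put $\rho=10^{-5}k^{-7}$. Call $i$ and $j$ *linked* if

$$e^{-\rho}\Sigma_i\preceq\Sigma_j\preceq e^{\rho}\Sigma_i\quad\text{and}\quad\min\{|\mu_i-\mu_j|_i,\ |\mu_i-\mu_j|_j\}\le\rho .$$

This relation is symmetric and affine invariant. The *clusters* are its connected components.

For each cluster $C$, fix a base element and affine coordinates in which that element has mean $0$ and covariance $I$. We call these the coordinates of $C$. Following at most $k$ links, we find that in these coordinates

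$$e^{-k\rho}I\preceq\Sigma_i\preceq e^{k\rho}I,\qquad|\mu_i|\le2k\rho\qquad(i\in C).\tag{6}$$

In the coordinates of $C$, define the Bargmann transform

$$\mathcal Bf(z)=\pi^{-d/2}\int f(x)\exp\big(-z\cdot z+2z\cdot x-|x|^2/2\big)\,dx .$$

For $|z|\le1$ its kernel has modulus at most $e^{5-|x|^2/4}$. By Hölder's inequality,

$$M_{\mathcal Bf}(1)\le e^5\int|f(x)|e^{-|x|^2/4}dx\le e^K\|f\|_q .\tag{7}$$

Completing the square shows that, for every $i\in[k]$, $\mathcal Bg_i$ is a positive multiple of $\exp(a_i\cdot z+z\cdot B_iz)$, where

$$B_i=I-2(I+\Sigma_i)^{-1},\qquad a_i=2(I+\Sigma_i)^{-1}\mu_i .\tag{8}$$

Thus $\|B_i\|\le1$ for every covariance, however ill-conditioned it is. For $i\in C$, (6) gives $\|B_i\|\le k\rho/2$ and $|a_i|\le1$.

We claim that

$$\max\{|a_i-a_j|,\|B_i-B_j\|\}\ge\rho/20\qquad(i\in C,\ j\notin C).\tag{9}$$

Suppose not. Then $\|B_i\|,\|B_j\|\le1/10$. Inverting (8) gives $\Sigma=2(I-B)^{-1}-I$ and $\mu=(I-B)^{-1}a$. By the resolvent identity, $\|\Sigma_i-\Sigma_j\|\le\rho/8$ and $|\mu_i-\mu_j|\le\rho/8$. Since $\Sigma_i\succeq I/2$, the indices $i$ and $j$ are linked. This is a contradiction.

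**Step 2: Bounds within one cluster.** Let $f$ lie in the span of $(g_i)_{i\in C}$, and work in the coordinates of $C$. Put $F=\mathcal Bf$ and $G(x)=f(x)e^{|x|^2/2}$.

Apply Lemma 13 to $F$ with $R=\max\{1,|z|\}$. The exponent is at most $1600k^6R+0.004R^2$, so

$$|F(z)|\le e^KM_F(1)\,e^{|z|^2/64}\qquad(z\in\mathbb C^d).\tag{10}$$

The function $G$ is a linear combination of functions $\exp(u_i\cdot x+x\cdot U_ix)$, where $U_i=(I-\Sigma_i^{-1})/2$ has norm at most $1/4$. It extends to an entire function, and the norm bound makes all expectations below absolutely convergent.

Let $\xi,\xi'$ be independent $N(0,I/2)$ vectors. The definition of $\mathcal B$ gives $F(z)=\mathbb E\,G(z+\xi)$ for real $z$. Both sides are entire, so this holds for all $z$. The law of $\xi+\mathrm i\xi'$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives

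$$\mathbb E\,F(z+\mathrm i\xi')=\mathbb E\,G(z+\xi+\mathrm i\xi')=G(z).$$

Insert (10) and use $|z+\mathrm i\xi'|^2\le2|z|^2+2|\xi'|^2$. We obtain

$$|G(z)|\le e^KM_F(1)\,e^{|z|^2/32}\qquad(z\in\mathbb C^d).\tag{11}$$

In particular, $|f(x)|\le e^KM_F(1)e^{-15|x|^2/32}$ for real $x$. Integrating this bound and using (7) gives, for every $A\ge1$,

$$\|f\|_q\le e^KM_{\mathcal Bf}(1),\qquad\|f\,\mathbf 1_{\{|x|>A\}}\|_q\le e^{K-A^2/8}\|f\|_q .\tag{12}$$

**Step 3: Bounds between clusters.** Let $f=\sum_iw_ig_i=\sum_Cf_C$, where $f_C$ is the partial sum over the cluster $C$. We show that

$$\max_C\|f_C\|_q\le e^K\|f\|_q .\tag{13}$$

Choose a cluster $C$ that attains the maximum, work in its coordinates, and put $N=\|f_C\|_q$. Let $A\ge1$. Call a cluster with base element $l$ *near* if the ellipsoid $\{|x-\mu_l|_l\le A\}$ meets the ball $\{|x|\le A\}$. Otherwise call it *far*. The cluster $C$ is near. Split $\mathcal Bf=F_{\rm near}+F_{\rm far}$ accordingly.

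Let $C'$ be far, and consider the integral in (7) for $f_{C'}$. The ball $\{|x|\le A\}$ lies outside the ellipsoid of $C'$, so there we use Hölder's inequality and the tail bound in (12) for $C'$. Outside the ball we use $e^{-|x|^2/4}\le e^{-A^2/8}e^{-|x|^2/8}$. Since $\|f_{C'}\|_q\le N$, summing over the far clusters gives

$$M_{F_{\rm far}}(1)\le e^{K-A^2/8}N .\tag{14}$$

Now let $j$ belong to a near cluster, and let $x_0$ lie in both the ball and that cluster's ellipsoid. By (6) for that cluster, $|x_0-\mu_j|_j\le2A$. Thus $\mu_j=x_0+\Sigma_j^{1/2}v$ with $|v|\le2A$. Since $\|(I+\Sigma_j)^{-1}\Sigma_j^{1/2}\|\le1/2$, (8) gives $|a_j|\le4A$.

By (9), Lemma 14 applies to $F_{\rm near}$ with $S=C$, $a=4A$ and $\gamma=\rho/20$. Combine it with (12), (7) and (14). For one fixed $K\ge1$ that does not depend on $A$,

$$N\le e^KM_{\mathcal Bf_C}(1)\le e^{K+AK}M_{F_{\rm near}}(1)\le e^{2K+AK}\big(\|f\|_q+e^{-A^2/8}N\big).$$

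Choose $A=32K$. The coefficient of $N$ on the right is then at most $e^{-94K^2}\le1/2$. Hence $N\le2e^{34K^2}\|f\|_q$, which is (13) after enlarging $K$.

**Step 4: Truncation.** Let $f$ lie in the span of one cluster $C$. In the coordinates of $C$, with $G$ as in Step 2, define

$$T_Cf=[G]_{\le D}\;\psi_{D+d+1}.$$

The operator $T_C$ is linear. For $i\in C$, put $h_i=T_Cg_i$. This function lies in $\mathcal H_{d,D}$, where $y=Wx+v$ is the change to the coordinates of $C$. It depends neither on $w$ nor on $q$.

By (11) and (7), $|G(z)|\le N_0e^{|z|^2/32}$ with $N_0=e^K\|f\|_q$. Let $G_l$ be the homogeneous part of $G$ of degree $l$. Cauchy's estimate for $t\mapsto G(tx)$ on the circle $|t|=2$ gives

$$|G_l(x)|\le2^{-l}N_0\,e^{|x|^2/8}.$$

Summing over $l>D$ gives $|G(x)-[G]_{\le D}(x)|\le2^{-D}N_0e^{|x|^2/8}$. Using the estimate for $|x|=1$, together with homogeneity, gives $|[G]_{\le D}(x)|\le3N_0(1+|x|)^D$. By Lemma 4,

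$$|f(x)-T_Cf(x)|\le2^{-D}N_0\Big(e^{-3|x|^2/8}+3(1+|x|)^{-d-1}\Big).$$

The function in parentheses has $L^q$ norm at most $e^{O(d)}$. Therefore $\|f-T_Cf\|_q\le2^{-D}e^K\|f\|_q$.

For a general $f=\sum_iw_ig_i$, sum this bound over the clusters and apply (13):

$$\Big\|\sum_iw_i(g_i-h_i)\Big\|_q\le\sum_C\|f_C-T_Cf_C\|_q\le2^{-D}e^K\|f\|_q .$$

This proves the theorem. ∎

### A.4 Proof of Theorem 12

**A hard family.** Let $a=2^\ell\ge4$, $r\ge16$ and $\lambda=8\varepsilon\le1$. The variables are the coordinates of $x\in\{\pm1\}^\ell$ and $y\in\{\pm1\}^r$. For a map $\pi:\{\pm1\}^\ell\to[r]$, put

$$f_\pi(x,y)=a^{-1}2^{-r}\big(1+\lambda y_{\pi(x)}\big).$$

The $\chi^2$ divergence of $f_\pi$ from the uniform distribution is $\lambda^2$, so the Kullback–Leibler divergence is at most $\lambda^2$. If $\pi$ and $\pi'$ differ on a fraction $\theta$ of their arguments, then $\mathrm{TV}(f_\pi,f_{\pi'})=\lambda\theta/2$.

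At most $2^ar^{a/2}$ maps differ from a given map on at most half of the arguments. A greedy choice therefore gives a set $\Pi$ of at least $(\sqrt r/2)^a\ge r^{a/4}$ maps whose densities are pairwise more than $2\varepsilon$ apart.

A learner identifies a uniformly random $\pi\in\Pi$ with probability at least $2/3$. The mutual information between $\pi$ and $m$ samples is at most $m\lambda^2$. Fano's inequality gives $m\lambda^2+\log2\ge\frac23\log|\Pi|$, so

$$m=\Omega(a\log r/\varepsilon^2).\tag{15}$$

**Proof of (a).** The indicators $I_b(x)=\mathbf 1[x=b]$ of all $b\in\{\pm1\}^\ell$ can be computed in total size $O(a)$ by sharing prefixes. The functions $R_j(y)=2^{-r}(1+\lambda y_j)$, $j\in[r]$, can be computed in total size $O(r)$ by sharing prefix and suffix products of uniform leaves. Hence

$$f_\pi=\sum_ba^{-1}I_bR_{\pi(b)}$$

has a non-negative network of size $O(a+r)$. Take $a=r=\Theta(s)$ in (15).

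**Proof of (b).** The construction above uses only four different tables, which we tie. We also tie the weights at the root. To make the graph independent of $\pi$, introduce one parameter $w_b$ for each $b$, and replace $R_{\pi(b)}$ by

$$\frac1{(r-1)!}\sum_{j=1}^r(-1)^{r-j}\binom{r-1}{j-1}\prod_{i\in[r]\setminus\{j\}}(w_b-i)\;R_j .$$

By Lagrange interpolation, this equals $R_{\pi(b)}$ when $w_b=\pi(b)$.

A node can be multiplied by a nonzero integer $t$ using $O(\log(2|t|))$ sum nodes with weights $\pm1$. It can then be multiplied by $w_b-i$ using one more sum node, with one edge of weight $w_b$. We tie all weights that play the same role. The result is a single architecture of size $O(ar^3)$ with $a+O(1)$ free parameters, whose class contains every $f_\pi$.

Take $a=\Theta(p)$ and $r=\Theta((s/p)^{1/3})$. Since $s\ge p^2$ and $p$ is large, $\log r=\Omega(\log s)$. The claim follows from (15).

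**Gaussian leaves.** Replace each table $t$ by the mixture $t(-1)N(-M,1)+t(1)N(M,1)$. This multiplies the size by a constant, and in (b) it adds $O(1)$ free parameters. It passes all the $f_\pi$ through the same channel, so the mutual information does not increase. As $M\to\infty$, the pairwise total variation distances converge to their previous values, which exceed $2\varepsilon$. Hence (15) also holds for Gaussian leaves when $M$ is large enough. ∎
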